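# Root-Independent Price Updates for the Shortest Path Tree Problem: a Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Shortest Path Tree problem when the network is known in advance and only the root changes. A *schedule* is a sequence of updates $\pi(j):=\min\{\pi(j),\pi(i)+d(i,j)\}$ which is the same for all roots. It may be designed with unlimited effort, and it may use the distance $d(i,j)$ of any pair of nodes. It is known that schedules of almost linear size give $(1+\varepsilon)$-approximate distances when the lengths are polynomially bounded. We prove that no such schedules exist, in general, for exact distances. There are an absolute, very small, constant $c>0$ and infinitely many undirected graphs, with $n$ nodes, unit lengths and bounded degree, on which every schedule needs $n^{1+c}$ updates, even if an additive error $n^c$ is accepted. The same bound holds for acyclic networks made of copies of the nodes, and hence for exact DAG projections. The proof constructs a family of dual feasible solutions whose tight paths visit the same subnetworks in conflicting orders, at logarithmically many scales.

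**ACM–CR Subject Classification:** G.2.2 Network problems; F.2 Analysis of algorithms and problem complexity

**Keywords and phrases:** Shortest paths, reoptimization, dual solutions, DAG projections, lower bounds

## Introduction

Algorithms for the Shortest Path Tree problem (SPT) combine two kinds of operations. Local operations update the price of a node from the prices of its neighbours. Global operations, such as the selection step of Dijkstra's algorithm, compare distant nodes in order to decide where to work next. Pallottino and Scutellà (1996) organised their dual ascent algorithms around this distinction. They had two applications in view: parallel computation, which the global step interrupts, and reoptimization, where many roots are processed on one network.

Together, these applications raise a question. If the network is fixed, can the work of the global operations be done once and for all? One would study the network beforehand, write down a short list of local updates, and run that list, with no decisions at all, for every root. In an acyclic network with $m$ arcs, one topological sweep does this. On road networks, two sweeps over a graph enriched with shortcuts do it very well in practice (Delling, Goldberg, Nowatzyk&Werneck, 2013). For arbitrary directed graphs with polynomially bounded lengths, the DAG projections of Haeupler, Jiang and Saranurak (2026) give lists of $m^{1+o(1)}$ updates, provided that a relative error $1/\mathrm{polylog}\,n$ is accepted.

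Here we show that the answer for exact distances is negative. We construct sparse undirected graphs with unit lengths on which every list needs $n^{1+c}$ updates, whereas breadth-first search takes $O(n)$ time per root. The list may use arbitrary shortcuts, and may overestimate each distance by $n^c$. To our knowledge, no superlinear lower bound was known for lists designed with knowledge of the lengths.

The result is qualitative: the constant $c$ given by the proof is extremely small. It concerns computations in which each stored value is a price of some node of the network. It does not cover auxiliary nodes with no counterpart in the network, or other arithmetic operations on the prices.

Section 2 defines schedules and reviews the known bounds. Section 3 constructs the networks and their dual solutions. Section 4 shows that their shortest paths have no short common supersequence, and Section 5 derives the lower bounds.

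## 2. Classical schedules for SPT

Let $G=(N,A)$ be a directed graph with $n$ nodes, $m$ arcs and positive lengths $l(i,j)$, and let $d(i,j)$ be the distance from $i$ to $j$. An undirected edge stands for two opposite arcs of equal length. A price vector $\pi$ is *dual feasible* if

$$\pi(j)-\pi(i)\le l(i,j),\qquad \forall\,(i,j)\in A.$$

The difference between the two sides is the *reduced cost* of the arc. The arc is *tight* if its reduced cost is zero, and a path is tight if all its arcs are. By complementary slackness, a tight path is a shortest path, and every shortest path with the same ends is tight as well.

A *schedule* is a sequence of ordered pairs $(i,j)$ with $d(i,j)<\infty$, called *updates*. Its *size* is the number of updates. To run it from a root $r$, set $\pi(r)=0$ and all other prices to $+\infty$, and perform for each pair in turn

$$\textit{update}(i,j):\qquad \pi(j):=\min\{\pi(j),\ \pi(i)+d(i,j)\}.$$

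The pair need not be an arc, and the constants $d(i,j)$ are supplied for free. A *chain* from $r$ to $j$ is a subsequence $(i_0,i_1),(i_1,i_2),\dots,(i_{k-1},i_k)$ with $i_0=r$ and $i_k=j$. Its *cost* is the sum of its distances. The final price of $j$ is the least cost of such a chain. The schedule has *error* at most $e$ if, for every root $r$ and every $j$ reachable from $r$, this price is at most $d(r,j)+e$. It is *exact* if $e=0$.

Keeping several prices per node gives no advantage. Call *acyclic unfolding* of $G$ any acyclic network whose nodes are copies of nodes of $G$, and in which an arc from a copy of $i$ to a copy of $j$ has length at least $d(i,j)$. It estimates $d(r,j)$ by the shortest path from a copy of $r$ to a copy of $j$. List its arcs in a topological order of their tails, and replace each copy by the original node. This gives a schedule, with one update per arc, whose estimates are at least as good.

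Schedules therefore include Bellman–Ford sweeps in any fixed order (Yen, 1970), the substitution phases of Gaussian elimination (Carré, 1971), and sweeps over a graph with shortcuts. They also include the distance DAG projections cited above. A standard sampling argument (Ullman&Yannakakis, 1991) gives the following upper bound.

**Property 2.1-** *Every graph with $m\ge n-1\geq 1$ has an exact schedule of size $O((mn\log n)^{2/3})$.*

Proof:

Fix one shortest path for each connected pair, and an integer $h\ge1$. There is a set of $O((n/h)\log n)$ nodes which meets the first $h$ nodes and the last $h$ nodes of every fixed path with at least $2h$ nodes. Perform $h$ sweeps over $A$, then update all pairs of this set, then perform $h$ more sweeps. Each fixed path yields a chain of the same cost. Take $h=\lceil((n\log n)^2/m)^{1/3}\rceil$. ♦

The known lower bounds concern different models. Eppstein (2023) and Hu and Kozma (2024) fix the order of the updates before the lengths are known. Lower bounds for shortcuts and exact hopsets (Hesse, 2003; Bodwin&Hoppenworth, 2023) count the updates in one chain, and hold in acyclic graphs, where a schedule of size $m$ is exact. The closest result is that of Assadi, Hoppenworth and Wein (2025): an exact cover by acyclic graphs, with a near-linear number of added arcs, may need polynomially many graphs. In such a cover a path must stay in one graph, which contains each node at most once. Schedules have no such restriction.

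## 3. A family of networks and their dual solutions

We construct undirected networks $G_0,G_1,\dots$. The network $G_{j+1}$ contains a constant number of copies of $G_j$. Each of its designated paths crosses $K$ of these copies, in an order given by a walk in an expander.

The use of convexity to obtain unique shortest paths, and the substitution of one network into another, come from lower bounds for shortcuts and spanners (Hesse, 2003; Abboud&Bodwin, 2017; Abboud, Bodwin&Pettie, 2018). The encoding of many choices in the digits of one slope appears in parametric shortest paths (Mulmuley&Shah, 2001).

The difficulty here is the size. The choices made at each level are enforced through an integer coordinate, on which the prices depend linearly. If every such coordinate accumulated along the whole path, $L$ levels would need $2^{\Theta(L^2)}$ nodes. We instead reduce the coordinate modulo a constant at each exit from a subnetwork, and pass the *carry* to the next level. This keeps the size at $2^{O(L)}$.

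Let $K$ be a sufficiently large absolute constant, divisible by 8, and set

$$t=K^4,\quad q=t^K,\quad M=q^4,\quad \sigma=4K^2,\quad D=\sigma q,\quad S=2KD,$$

$$Y=\{0,\dots,S-1\}^5,\qquad \Omega=\{1,\dots,M\}\times Y,\qquad \nu=4^5|\Omega|.$$

Since $q=K^{4K}$ exceeds any fixed polynomial in $K$, we have $|\Omega|\le q^{10}$. The *density* of $U\subseteq\Omega$ is $|U|/|\Omega|$.

Take vectors $J_1,\dots,J_t\in Y$, and permutations $g_{i,\epsilon}$ of $\{1,\dots,M\}$ for $1\le i\le t$ and $\epsilon\in\{0,1\}^5$. They define a multigraph $H$ on $\{1,\dots,M\}$. For each $a,i,\epsilon$ it has an edge from $a$ to $g_{i,\epsilon}(a)$, whose *jump* is $J_i-S\epsilon$. Walks in $H$ may use the edges in both directions.

A *route* is given by a node $a_1$ and indices $i_1,\dots,i_{K-1}\in\{1,\dots,t\}$. Starting from $o_1=0$, define

$$o_{k+1}=o_k+J_{i_k}-S\epsilon_k,\qquad a_{k+1}=g_{i_k,\epsilon_k}(a_k),$$

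where $\epsilon_k$ is the unique vector in $\{0,1\}^5$ for which $o_{k+1}\in Y$. A route is thus a walk $a_1,\dots,a_K$ whose cumulative jumps $o_k$ remain in $Y$. It is *good* if no other walk with at most $K-1$ edges joins $a_1$ to $a_K$. The nodes of a good route are distinct.

**Lemma 3.1-** *The vectors and the permutations can be chosen so that the following hold.*

*(a) At least half of the routes are good.*

*(b) Fix any $\omega_1,\dots,\omega_K\in\mathbb Z^5$. Choose a route, good or not, and $y\in Y$, uniformly and independently, and put*

$$c_k=\big(a_k,\ (y+o_k+\omega_k)\bmod S\big)\in\Omega .$$

*Then each $c_k$ is uniform on $\Omega$. Moreover, if $k<k'$ and $U_k,\dots,U_{k'}\subseteq\Omega$ have densities $\delta_k,\dots,\delta_{k'}$, then*

$$\Pr[c_h\in U_h \text{ for } k\le h\le k']\ \le\ \sqrt{\delta_k\delta_{k'}}\ \prod_{h=k}^{k'-1}32\left(\sqrt{\delta_h\delta_{h+1}}+\frac1K\right).$$

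Proof:

The arguments are standard for random expanders (Broder&Shamir, 1987; Alon&Roichman, 1994; Alon, Feige, Wigderson&Zuckerman, 1995). Choose all the vectors and permutations uniformly and independently.

For (a), fix the vectors and a route, and let $w$ be its word in the permutations. If the route is not good, a different reduced word $w'$ in the permutations and their inverses, of length at most $K-1$, sends $a_1$ to the same node. There are at most $(64t)^K=64^Kq$ candidates for $w'$.

For each of them, follow from $a_1$ the reduced form of $w'^{-1}w$, which is nonempty and has fewer than $2K$ letters. As long as no node has been repeated, the next node is uniform among at least $M-2K$ possibilities. A repetition therefore has probability at most $8K^2/M$. The route fails to be good with probability at most $8K^2\,64^K/q^3\le1/10$. By Markov's inequality, (a) holds with probability at least $4/5$.

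For (b), we use the following case of the matrix Bernstein inequality (Tropp, 2012; Theorem 1.6). For $0<\lambda\le1$, the average of $t$ independent zero-mean $b\times b$ matrices, each of spectral norm at most 1, has norm greater than $\lambda$ with probability at most $2b\exp(-3\lambda^2t/8)$.

Let $F_\epsilon$ be the average, over $i$, of the transition matrices of the permutations

$$(a,y)\mapsto\big(g_{i,\epsilon}(a),\ (y+J_i)\bmod S\big)$$

of $\Omega$. For fixed $\epsilon$ these matrices are independent. Each has mean $\mathbf 1\mathbf 1^{T}/|\Omega|$ and differs from it by at most 1 in norm. Hence

$$\big\|F_\epsilon-\mathbf 1\mathbf 1^{T}/|\Omega|\big\|\le 1/K\qquad\text{for all }\epsilon,$$

except with probability at most $64K^{40K}\exp(-3K^2/8)<1/2$. Fix a choice which satisfies both this and (a).

By translating the sets $U_h$, we may assume that all the $\omega_h$ are zero. Given the indices of the route, $c_k$ is the image of $(a_1,y)$ under a permutation. It is therefore uniform and independent of the indices.

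Let $F=\sum_\epsilon F_\epsilon$, and let $I_h$ be the coordinate projection onto $U_h$. By summing over all possible values of the $\epsilon_h$, we bound the probability in (b) by

$$|\Omega|^{-1}\,\mathbf 1^{T}I_kFI_{k+1}F\cdots FI_{k'}\mathbf 1 .$$

The claim follows from $\|I_h\mathbf 1\|=\sqrt{\delta_h|\Omega|}$ and $\|I_hFI_{h+1}\|\le32(\sqrt{\delta_h\delta_{h+1}}+1/K)$. ♦

There are $Mt^{K-1}\le q^5$ routes, so we can give distinct *codes* $\rho(R)\in\{0,\dots,q-1\}^5$ to the good routes $R$. A *pattern* of level $j$ is a sequence of $j$ good routes.

The network $G_j$ has a set $X_j$ of *states*. For each $x\in X_j$ and each *label* $\alpha\in\{-D,\dots,D\}^5$, it has an *input port* $\mathrm{in}(x,\alpha)$ and an *output port* $\mathrm{out}(x,\alpha)$. The network $G_0$ has one state $x$ and consists of its ports and one edge, of length 1, between $\mathrm{in}(x,0)$ and $\mathrm{out}(x,0)$. The copies of this edge in $G_j$ are its *core edges*.

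To construct $G_{j+1}$, take a copy of $G_j$ for each pair

$$(a,z)\in\{1,\dots,M\}\times\{-S,\dots,3S-1\}^5 .$$

These $\nu$ copies are the *children*. A port with label $\alpha$ of the child $(a,z)$ is said to lie *over* $a$, in the *lane* $z+\alpha$. Put $X_{j+1}=X_j\times Y$, and create new nodes for the ports of $G_{j+1}$. With $|\cdot|$ denoting the Euclidean norm, set

$$W=M^{j+1},\qquad f(\rho,\kappa)=W\left(20K^2q^2+\tfrac{\sigma}{2}|\rho|^2+\langle\rho,\kappa\rangle\right).$$

Add three kinds of edges. The direction in which they are described is called *forward*.

*Links.* For each edge of $H$ from $a$ to $a'$, with jump $J$, join every output port over $a$, with state $x$ and lane $\lambda$, to every input port over $a'$ with state $x$ and lane $\lambda+J$. The length is $(K+1)W$.

*Entries.* For each good route $R$ and each $(x,y)\in X_{j+1}$, join $\mathrm{in}((x,y),-\sigma\rho(R))$ to every input port over the first node of $R$ with state $x$ and lane $y$. The length is $f(\rho(R),0)$.

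*Exits.* For each good route $R$, consider every output port over the last node of $R$. Let $x$ be its state, and write its lane as $y+S\kappa$ with $y\in Y$ and $\kappa\in\mathbb Z^5$. Join it to $\mathrm{out}((x,y),\sigma\rho(R)+\kappa)$. The length is $f(\rho(R),\kappa)$.

The carry $\kappa$ belongs to $\{-2,\dots,3\}^5$, so all the labels used are in range. All the lengths are positive integers.

**Property 3.1-** *The maximum degree of $G_j$ is bounded by an absolute constant. Its number of nodes and the sum of its edge lengths are $O(\nu^j)$.*

Proof:

A node receives a bounded number of edges at the level where it is created and at the next level, and none afterwards. The step from $G_j$ to $G_{j+1}$ takes $\nu$ copies, and adds $O(|X_j|)=O(S^{5j})$ nodes and edges. Each new edge has length $O(M^j)$. Both quantities thus satisfy $T_{j+1}\le\nu T_j+O(|\Omega|^j)$, and $|\Omega|=\nu/1024$. ♦

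**Lemma 3.2-** *For each pattern $v$ of level $j$ there is a price vector $\pi_v$ on $G_j$ with the following properties.*

*(i) $\pi_v$ is dual feasible.*

*(ii) For a function $\varphi_v$, a vector $\Lambda_v$ with $\|\Lambda_v\|_\infty\le qM^j$, and a number $E_v$ with $|E_v|\le q^3M^j$,*

$$\pi_v(\mathrm{in}(x,\alpha))=\varphi_v(x)+\langle\Lambda_v,\alpha\rangle,\qquad \pi_v(\mathrm{out}(x,\alpha))=\pi_v(\mathrm{in}(x,\alpha))+E_v .$$

*(iii) For each state $x$, exactly one tight path starts at an input port with state $x$ and ends at an output port. Call it the* passage *$P(v,x)$, and let $\tau_v(x)$ be the state of its last node. Then $\tau_v$ is a permutation of $X_j$.*

*Moreover, $P((R,v),(x,y))$ crosses exactly $K$ children. Its part in the $k$-th one is a copy of $P(v,\tau_v^{k-1}(x))$, and that child is*

$$(a_k,\ y+o_k+\omega_k),\tag{1}$$

*where $a_k$ and $o_k$ are those of $R$, and $\omega_k$ depends only on $(v,x)$.*

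Proof:

For $j=0$, give price 0 to the input ports and price 1 to the output ports. Now let $v$ have level $j$, and let $R$ be a good route with code $\rho$. We construct the prices $\pi'$ for $(R,v)$.

Give length $K+1$ to the edges of $R$, and length $K$ to the other edges of $H$. The route has length $K^2-1$, while every other walk with the same ends has length at least $K^2$. Let $h(a)$ be the minimum of $K^2$ and the resulting distance from $a_1$ to $a$. Then $0\le h\le K^2$ and $h(a_k)=(k-1)(K+1)$. Across an edge outside $R$, $h$ changes by at most $K$. Define

$$b(a)=\begin{cases}Wh(a)+(k-1)E_v-\langle\Lambda_v,o_k\rangle,&\text{if } a=a_k,\\ Wh(a),&\text{if $a$ is not on $R$.}\end{cases}$$

On the child $(a,z)$, put $\pi'=\pi_v+\langle\Lambda_v,z\rangle+b(a)$. An input port over $a$, with state $x$ and lane $\lambda$, then has price

$$\varphi_v(x)+\langle\Lambda_v,\lambda\rangle+b(a),$$

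and an output port has this price plus $E_v$. For the new ports, put $\Lambda'=S\Lambda_v+W\rho$ and

$$\pi'(\mathrm{in}((x,y),\alpha))=\varphi_v(x)+\langle\Lambda_v,y\rangle+\langle\Lambda',\alpha+\sigma\rho\rangle-f(\rho,0),$$

$$\pi'(\mathrm{out}((x,y),\alpha))=\varphi_v(x)+\langle\Lambda_v,y\rangle+\langle\Lambda',\alpha-\sigma\rho\rangle+f(\rho,0)+b(a_K)+E_v .$$

Call a term *small* if its absolute value is at most $W/10$. By (ii), $kE_v$ is small for $0\le k\le K$. So is $\langle\Lambda_v,u\rangle$ whenever $\|u\|_\infty\le DS$, since its absolute value is at most $160K^5q^3M^j$.

The new ports have prices of the form required in (ii). Indeed, $\|\Lambda'\|_\infty\le SqM^j+W(q-1)\le qW$, and the difference between output and input prices is

$$E'=E_v+b(a_K)+2f(\rho,0)-2\sigma\langle\Lambda',\rho\rangle .$$

It satisfies $|E'|\le 200K^2q^2W\le q^3W$.

Let us prove (i). Reduced costs inside a child are unchanged. Along a forward link from $a$ to $a'$, with jump $J$, the price rises by

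$$b(a')-b(a)+\langle\Lambda_v,J\rangle-E_v .$$

For an edge of $R$ this is exactly $(K+1)W$, so the link is tight in the forward direction only. For any other edge of $H$, it is $W(h(a')-h(a))$ plus at most six small terms. Its absolute value is then less than $(K+1)W$, and both directions have positive reduced cost.

Consider now a good route with code $\rho'$, first node $a'_1$ and last node $a'_K$. By substitution, its entries have forward reduced cost

$$\tfrac{\sigma}{2}W|\rho-\rho'|^2+\sigma S\langle\Lambda_v,\rho-\rho'\rangle-b(a'_1),$$

and its exits with carry $\kappa$ have forward reduced cost

$$\tfrac{\sigma}{2}W|\rho-\rho'|^2+W\langle\rho'-\rho,\kappa\rangle+\sigma S\langle\Lambda_v,\rho-\rho'\rangle+b(a'_K)-b(a_K).$$

For the route $R$ itself both expressions vanish, whatever the carry, because $b(a_1)=0$.

For any other route, $\rho-\rho'$ is a nonzero integer vector. Hence $1\le|\rho-\rho'|^2\le5q^2$ and $|\langle\rho'-\rho,\kappa\rangle|\le3|\rho-\rho'|^2$. The terms involving $h$ contribute at most $K^2W$ in absolute value, and the small terms contribute less than $W$. Both expressions therefore lie between $(K^2-4)W$ and $12K^2q^2W$. They are positive and less than the length of the edge, so the backward reduced costs are positive too.

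This proves (i). It also shows that the new tight arcs are exactly the forward entries, links and exits of $R$.

A tight path from an input port with state $(x,y)$ must therefore begin with an entry of $R$. It arrives over $a_1$ with state $x$ and lane $y$. It can leave a child only through an output port. By (iii) for $G_j$, its part in the first child is $P(v,x)$. The lane and the first label of this passage determine the child. The only way to continue is a link of $R$, which preserves the state and adds a known jump to the lane. The same reasoning applies up to the $K$-th child, after which there is just one tight exit. So there is at most one tight path as in (iii).

Let $\alpha_k$ and $\beta_k$ be the first and last labels of $P(v,\tau_v^{k-1}(x))$. The children required by this path are given by (1), with

$$\omega_k=\sum_{i<k}(\beta_i-\alpha_i)-\alpha_k .$$

Since $\|\omega_k\|_\infty\le2KD=S$ and $y,o_k\in Y$, these children exist, and so does the path. Its final state is

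$$\Big(\tau_v^K(x),\ \big(y+o_K+\textstyle\sum_{k=1}^K(\beta_k-\alpha_k)\big)\bmod S\Big).$$

The first component determines $x$, and the second then determines $y$. The map on states is thus a permutation. ♦

Let $\mathcal P_j$ be the set of passages of $G_j$. Each of them is the unique shortest path between its ends, and contains $K^j$ core edges. A passage determines its pair $(v,x)$: its first node gives the state and the outermost route, and its part in the first child gives the other routes by induction. Consequently,

$$|\mathcal P_j|\ \ge\ \big(|\Omega|\,t^{K-1}/2\big)^j .\tag{2}$$

## 4. Order conflicts among the passages

The *class* of the child $(a,z)$ is $(a,z\bmod S)\in\Omega$. We describe a random passage of $G_{j+1}$ by the following experiment. Choose $(v,x)$ of level $j$, a vector $y\in Y$, and a route, good or not, uniformly and independently. Put $Q_k=P(v,\tau_v^{k-1}(x))$, and let $c_k$ be the class of the child (1).

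Conditioned on the route being good, the experiment gives a uniform element of $\mathcal P_{j+1}$. By Lemma 3.1(a), this conditioning at most doubles the probability of any event.

**Property 4.1-** *In the unconditioned experiment, $(c_k,Q_k)$ is uniform on $\Omega\times\mathcal P_j$ for each $k$.*

Proof:

$Q_k$ is uniform because $\tau_v$ is a permutation. Given $(v,x)$, the vectors $\omega_k$ are fixed, so $c_k$ is uniform by Lemma 3.1(b). ♦

A *word* is a sequence of core edges. It *serves* a passage if the core edges of the passage, in their order, form a subsequence of it. There are $\nu^j$ core edges in $G_j$. The next lemma says that a word which serves all the passages repeats them at least $8^j$ times on average. The exponent $p>1$ makes the induction possible: it says that short words are disproportionately inefficient.

**Lemma 4.1-** *Let $p=1.01$ and $\Theta_j=(8\nu)^j$. A word of length $s$ serves at most a fraction $(s/\Theta_j)^p$ of $\mathcal P_j$.*

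Proof:

The statement is clear for $j=0$, and for the empty word. Assume it for $j$, and let $Z$ be a word of length $s>0$ in $G_{j+1}$.

For $c\in\Omega$, let $Z_c$ be the subsequence of the letters which lie in children of class $c$. Identify these children with $G_j$, so that $Z_c$ is a word in $G_j$. Let $s_c$ be its length, and put

$$\xi=\frac{s}{|\Omega|\,\Theta_j}=\frac1{|\Omega|}\sum_c\frac{s_c}{\Theta_j}.$$

Since $s/\Theta_{j+1}=2^{-13}\xi$, it suffices to show that $Z$ serves a fraction at most $2^{-14}\xi^p$. All probabilities below refer to the unconditioned experiment.

*Quick indices.* Let $B=2^{1900}$. In each $Z_c$, mark every letter whose position is a multiple of $\lfloor s/(B|\Omega|)\rfloor+1$. There are at most $B|\Omega|$ marks altogether. Every maximal unmarked run of $Z_c$ has length at most $\xi\Theta_j/B$.

By induction, a run of length $u$ serves a fraction at most $(u/\Theta_j)(\xi/B)^{p-1}$ of $\mathcal P_j$. The fraction served by some run of $Z_c$ is therefore at most $(s_c/\Theta_j)(\xi/B)^{p-1}$.

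Call the index $k$ *quick* if $Q_k$ is served by some run of $Z_{c_k}$. By Property 4.1, this has probability at most $B^{1-p}\xi^p=2^{-19}\xi^p$. Markov's inequality gives

$$\Pr[\text{more than $K/8$ indices are quick}]\le2^{-16}\xi^p .\tag{3}$$

*Orderly outcomes.* List the marks in their order in $Z$, and split the list into $K/8$ consecutive blocks whose sizes differ by at most one. The classes occurring in one block form a set of density at most $9B/K$. Call an outcome *orderly* if, for at least $K/2$ values of $k$, the classes $c_k$ and $c_{k+1}$ both occur in some one block.

Given $(v,x)$, Lemma 3.1(b) bounds the expected number of such $k$ by

$$K\cdot\frac K8\cdot\frac{9B}{K}\cdot32\cdot\frac{10B}{K}=360B^2 .$$

Therefore

$$\Pr[\text{orderly}\mid v,x]\le 720B^2/K .\tag{4}$$

Suppose that the route is good, that $Z$ serves the resulting passage, and that at most $K/8$ indices are quick. Fix an occurrence of the passage in $Z$. If $k$ is not quick, there is a mark of class $c_k$ between the first and last letters used for $Q_k$, these included. Choose one such mark for each of these $k$. Their positions increase with $k$.

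At least $K-1-K/4$ pairs $(k,k+1)$ contain no quick index. At most $K/8-1$ of them have their two marks in different blocks. So the outcome is orderly.

It is also *covered*, by which we mean that $Z_{c_k}$ serves $Q_k$ for every $k$. It remains to bound the probability of being both covered and orderly.

*Covered outcomes.* For $Q\in\mathcal P_j$, let $\delta(Q)$ be the density of the set of classes $c$ such that $Z_c$ serves $Q$. For uniform $Q$, Minkowski's inequality and the induction hypothesis give

$$\big(\mathbb E\,\delta(Q)^p\big)^{1/p}\le\frac1{|\Omega|}\sum_c\Pr[Z_c\text{ serves }Q]^{1/p}\le\xi .$$

Put $\delta_k=\delta(Q_k)$ and

$$\eta=\frac{\delta_1+\delta_K}2+\frac1{K-1}\sum_{k=1}^{K-1}\frac{\delta_k+\delta_{k+1}}2 .$$

This number depends only on $(v,x)$. By Minkowski's inequality again, $\mathbb E\,\eta^p\le(2\xi)^p\le4\xi^p$. Lemma 3.1(b) and the inequality of the arithmetic and geometric means give

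$$\Pr[\text{covered}\mid v,x]\le\eta\,\theta^{K-1},\qquad\text{where }\theta=32(\eta+1/K).$$

If this probability is not zero, then $\delta_1$ and $\delta_K$ are positive, and so $\eta\ge1/|\Omega|$. We may assume this.

Suppose first that $\eta\le2^{-8}$. Then $\theta\le1/4$, and $\theta^{K-1}\le2^{1-K}\theta^{(K-1)/2}$. If $\eta\ge1/K$, we have $\theta^{(K-1)/2}\le\theta\le64\eta\le64\eta^{p-1}$. If $\eta<1/K$, we have

$$\theta^{(K-1)/2}\le(64/K)^{(K-1)/2}\le K^{-0.4K}=q^{-1/10}\le|\Omega|^{-1/100}\le\eta^{p-1}.$$

In both cases, $\Pr[\text{covered}\mid v,x]\le2^{7-K}\eta^p$.

If instead $\eta>2^{-8}$, then $2^9\eta^p\ge1$, and we use (4). Averaging over $(v,x)$, we obtain

$$\Pr[\text{covered and orderly}]\le\left(2^{7-K}+\frac{2^9\cdot720B^2}{K}\right)4\xi^p\le2^{-16}\xi^p .\tag{5}$$

The last inequality holds because $B$ does not depend on $K$, and $K$ is sufficiently large.

Add (3) and (5), and double the sum to condition on a good route. The result is $2^{-14}\xi^p$, as required. ♦

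## 5. Polynomial lower bounds for root-independent updating

We first pass from words to schedules, which may use shortcuts. A short shortcut can be expanded into its core edges at little cost, and a long one is useful to very few passages. A schedule *solves* a passage if, run from its first node, it gives the exact distance to its last node.

**Lemma 5.1-** *Let $L\ge1$. A schedule on $G_L$ which solves at least three quarters of $\mathcal P_L$ has size at least $(4\nu)^L/(4K)$.*

Proof:

Let $s$ be the size. We may assume that $s\le\Theta_L$. For each solved passage, choose a chain whose cost is its length. Since the passage is the unique shortest path between its ends, the chain divides it into consecutive subpaths. Each update in a chosen chain thus has a unique shortest path between its two nodes.

Put $i=\lceil L/(K-1)\rceil$. Call such an update *long* if its path has more than $2K^i$ core edges, and *short* otherwise.

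A passage of level $L$ contains $K^{L-i}$ successive passages of level $i$, each with $K^i$ core edges. Consider the $(K^i+1)$-th core edge on the path of a long update. In any passage whose chain uses the update, the level-$i$ passage containing this edge lies strictly inside that path. So the update determines one copy of $G_i$, and one passage of that copy.

Apply Property 4.1 at each of the $L-i$ upper levels, with a factor 2 each time for the conditioning. The probability that a uniform element of $\mathcal P_L$ contains this particular level-$i$ passage, in a prescribed position, is at most $(2/|\Omega|)^{L-i}/|\mathcal P_i|$. By (2), the fraction of the passages whose chains use the update is at most

$$K^{L}\left(\frac2{|\Omega|}\right)^{L}t^{-(K-1)i}\le\left(\frac{2}{K^3|\Omega|}\right)^L .$$

Since $s\le(2^{13}|\Omega|)^L$, the fraction whose chains use any long update is at most $(2^{14}/K^3)^L\le1/4$.

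Replace each short update by the core edges of its path, in order, and delete all the other updates. The resulting word has length at most $2K^is$, and it serves at least half of $\mathcal P_L$. Lemma 4.1 gives $2K^is\ge\Theta_L/2$. Finally, $K^i\le K\cdot K^{L/(K-1)}\le K\,2^L$, and the bound follows. ♦

**Theorem 5.1-** *There are absolute constants $c>0$ and $\Delta$, and an infinite family of connected undirected graphs with unit lengths and maximum degree at most $\Delta$, with the following property. On a graph of the family with $n$ nodes, every schedule of error at most $n^c$ has size at least $n^{1+c}$.*

Proof:

Let $\mu=2^L$. Replace each edge of $G_L$, of length $l$, by a path of $\mu l$ unit edges. By Property 3.1, the resulting graph $\hat G$ has bounded degree and $O((2\nu)^L)$ nodes. Consider a schedule on $\hat G$ with error at most $\mu/4$.

Orient the edges of $G_L$ arbitrarily, and choose $\theta$ uniformly in $(0,1)$. Map each node of a subdivided edge to the first end of the edge if its relative position is less than $\theta$, and to the second end otherwise. The original nodes are fixed.

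Two adjacent nodes on an edge of length $l$ have different images with probability $1/(\mu l)$. Their images are then at distance at most $l$. By the triangle inequality, the expected distance in $G_L$ between the images of any two nodes is at most their distance in $\hat G$ divided by $\mu$.

Apply the map to all the updates. For a passage of length $\ell$, the schedule on $\hat G$ has a chain between its ends of cost at most $\mu\ell+\mu/4$. The cost of the image of this chain is an integer, is at least $\ell$, and has expectation at most $\ell+1/4$. It therefore equals $\ell$ with probability at least $3/4$.

For some $\theta$, then, the image schedule solves three quarters of the passages. By Lemma 5.1, the schedule on $\hat G$ has $\Omega(2^L)$ updates per node.

Schedules for the connected components of $\hat G$ can be concatenated. Hence some component, with $n=O((2\nu)^L)$ nodes, requires $\Omega(2^Ln)$ updates for error $2^L/4$. Since $n^2$ updates always suffice, $n$ tends to infinity with $L$. Any positive $c<1/\log_2(2\nu)$ gives $n^c=o(2^L)$, and the statement follows for all large $L$. ♦

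By the conversion of Section 2, the theorem applies to acyclic networks.

**Corollary 5.1-** *On the graphs of Theorem 5.1, every acyclic unfolding which preserves all distances within an additive error $n^c$ has at least $n^{1+c}$ arcs.*

In particular, the almost linear DAG projections of Haeupler, Jiang and Saranurak have no exact counterpart. For unit lengths, a factor $1+1/n$ gives an additive error below 1. The corollary therefore also excludes a general size bound $m^{1+o(1)}\,\mathrm{polylog}(1/\varepsilon)$ for $(1+\varepsilon)$-approximate projections.

Finally, we return to the dual operation of Pallottino and Scutellà,

$$\textit{local\_reprice}(j):\qquad\pi(j):=\min\{\pi(i)+l(i,j):(i,j)\in A\},$$

which is applied at nodes other than the root. Their pseudopolynomial example starts far from the optimum. The next bound holds however close to it one starts.

**Corollary 5.2-** *Take a graph of Theorem 5.1. For each root $r$, let a dual feasible starting vector be given, with $\pi(r)=0$ and $\pi(j)<d(r,j)$ for all $j\ne r$. A fixed sequence of local_reprice operations which reaches the optimal prices for every root has length at least $n^{1+c}/\Delta$.*

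Proof:

The prices never exceed the distances from $r$. Let $(i,j)$ be an arc of a shortest path from $r$. An operation at $j$ can make $\pi(j)$ optimal only if $\pi(i)$ is already optimal. The nodes after $r$ on this path thus occur in the sequence in their order. Replace each operation at $j$ by the updates of the at most $\Delta$ arcs entering $j$. This gives an exact schedule, and Theorem 5.1 applies. ♦

By Property 2.1, the worst-case size of an optimal exact schedule on sparse graphs lies between $n^{1+c}$ and $O(n^{4/3}\log^{2/3}n)$. We leave open the correct exponent, and whether a polynomial lower bound holds for acyclic networks with arbitrary auxiliary nodes.

## References

Abboud, A. and G. Bodwin (2017), "The 4/3 Additive Spanner Exponent Is Tight", *Journal of the ACM*, **64**.

Abboud, A., G. Bodwin and S. Pettie (2018), "A Hierarchy of Lower Bounds for Sublinear Additive Spanners", *SIAM Journal on Computing*, **47**.

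Alon, N., U. Feige, A. Wigderson and D. Zuckerman (1995), "Derandomized Graph Products", *Computational Complexity*, **5**.

Alon, N. and Y. Roichman (1994), "Random Cayley Graphs and Expanders", *Random Structures and Algorithms*, **5**.

Assadi, S., G. Hoppenworth and N. Wein (2025), "Covering Approximate Shortest Paths with DAGs", *Proceedings of STOC 2025*.

Bodwin, G. and G. Hoppenworth (2023), "Folklore Sampling is Optimal for Exact Hopsets: Confirming the $\sqrt n$ Barrier", *Proceedings of FOCS 2023*.

Broder, A. and E. Shamir (1987), "On the Second Eigenvalue of Random Regular Graphs", *Proceedings of FOCS 1987*.

Carré, B. A. (1971), "An Algebra for Network Routing Problems", *Journal of the Institute of Mathematics and its Applications*, **7**.

Delling, D., A. V. Goldberg, A. Nowatzyk and R. F. Werneck (2013), "PHAST: Hardware-Accelerated Shortest Path Trees", *Journal of Parallel and Distributed Computing*, **73**.

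Eppstein, D. (2023), "Lower Bounds for Non-Adaptive Shortest Path Relaxation", arXiv:2305.09230.

Haeupler, B., Y. Jiang and T. Saranurak (2026), "DAG Projections: Reducing Distance and Flow Problems to DAGs", arXiv:2604.04752.

Hesse, W. (2003), "Directed Graphs Requiring Large Numbers of Shortcuts", *Proceedings of SODA 2003*.

Hu, J. and L. Kozma (2024), "Non-adaptive Bellman-Ford: Yen's Improvement is Optimal", arXiv:2402.10343.

Mulmuley, K. and P. Shah (2001), "A Lower Bound for the Shortest Path Problem", *Journal of Computer and System Sciences*, **63**.

Pallottino, S. and M. G. Scutellà (1996), "Dual Algorithms for the Shortest Path Tree Problem", Technical Report TR-96-03, Dipartimento di Informatica, Università di Pisa.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices", *Foundations of Computational Mathematics*, **12**.

Ullman, J. D. and M. Yannakakis (1991), "High-Probability Parallel Transitive-Closure Algorithms", *SIAM Journal on Computing*, **20**.

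Yen, J. Y. (1970), "An Algorithm for Finding Shortest Routes from All Source Nodes to a Given Destination in General Networks", *Quarterly of Applied Mathematics*, **27**.
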